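# The Exact Memory Cost of Sketching a Noisy Matrix Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-occurring directions approximates a product $XY^\top$ in one pass, but its error bound is uninformative when the product is dominated by noise. We determine how much any algorithm can gain when $X\in\mathbb R^{m_x\times n}$ and $Y\in\mathbb R^{m_y\times n}$ are independent Gaussian matrices. Let $m=m_x+m_y$. With $\frac a2\log_2(n/m)$ bits, $a\le m_xm_y$, the best rank-$k$ projection that can be found in one pass captures energy $(1+o(1))\,kn(m+2\sqrt a)$. This holds from the memory of a few vectors up to that of the whole product. For square products, near-linear memory captures half of the offline optimum, and any larger fraction needs a constant share of the brute-force memory. Hard thresholding attains the curve, while co-occurring directions does no better on long streams than directions fixed in advance. For square products and very long streams we also find the optimal spectral error.

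## 1 Introduction

Partial least squares (PLS) looks for directions in which two views of a dataset vary together. These are the leading singular vectors of $XY^\top$, where the columns of $X$ and $Y$ hold the two views of each sample. In the streaming model the samples are read once, and only a small sketch is kept.

Mroueh, Marcheret and Goel [MMG17] extended frequent directions [Lib13] to this problem of approximate matrix multiplication (AMM). Their *co-occurring directions* algorithm keeps $\ell$ columns per view and guarantees
$$\|XY^\top-B_XB_Y^\top\|\le 2\|X\|_F\|Y\|_F/\ell. \tag{1}$$
Luo, Chen, Xie and Ye [LCXY21] sharpened (1) for strongly correlated views. They also proved that their guarantee needs $\Omega(\ell(m_x+m_y))$ bits.

These bounds leave weakly correlated views open. The synthetic experiments of [MMG17] build the two views from independent Gaussian factors, with or without independent Gaussian noise. On such data $\|XY^\top\|$ grows like $\sqrt n$, while both bounds grow like $n$. Having observed that noise degrades the sketch, [MMG17] ask whether a different shrinkage operator would be more robust.

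We answer this question for the pure noise model, in which all entries of $X$ and $Y$ are independent standard Gaussians. Our lower bound covers every streaming algorithm, and it has the exact constant. Offline, the best pair of unit vectors achieves
$$u^\top XY^\top v\approx\sqrt n\,(\sqrt{m_x}+\sqrt{m_y}).$$
In one pass, with $\frac a2\log_2\frac n{m_x+m_y}$ bits, the optimum in root mean square is
$$\sqrt n\,\sqrt{m_x+m_y+2\sqrt a}. \tag{2}$$
Replacing the soft threshold of co-occurring directions by a hard threshold attains (2).

Section 2 states and discusses the results, and Section 3 proves them. Section 4 reviews previous work, and Section 5 tabulates the trade-offs.

**Notation.** The columns of $X,Y$ are $x_i,y_i$. We write $M=XY^\top$ and $m=m_x+m_y$. The spectral norm is $\|\cdot\|$, the Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $\|A\|_{L^2}^2=\mathbb E\|A\|_F^2$. The rank-$\ell$ truncated SVD is $[A]_\ell$. The covariance of a random matrix is that of its vector of entries. $\Gamma$ denotes a fresh standard Gaussian $m_x\times m_y$ matrix, and $o_P(1)$ a quantity that tends to zero in probability. Unless stated otherwise,
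$$m\to\infty,\qquad n\ge m^{1+\gamma}\ \text{ for a fixed }\gamma>0. \tag{A}$$

## 2 Sketching from Correlation to Noise

### 2.1 Soft Thresholding: Co-occurring Directions

Co-occurring directions appends each pair $(x_i,y_i)$ to $(B_X,B_Y)$. When all $\ell$ columns are occupied, it subtracts $\sigma_{\ell/2}(B_XB_Y^\top)$ from every singular value of $B_XB_Y^\top$ and clips at zero.

**Theorem 1 ([MMG17]).** *For even $\ell\le\min(m_x,m_y)$, the output satisfies (1) on every input.*

For low rank approximation, [MMG17] take the top $k$ singular vectors $U,V$ of the sketch and form $\pi_U(X)\pi_V(Y)^\top=UU^\top MVV^\top$. We measure the *energy* that this approximation captures:
$$\mathcal E_k=\mathbb E\|U^\top MV\|_F^2=\mathbb E\|M\|_F^2-\mathbb E\|M-\pi_U(X)\pi_V(Y)^\top\|_F^2 .$$
For $k=1$ this is the mean square of the PLS objective.

### 2.2 General Sketches and Hard Thresholding

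**Definition 1 ($s$-bit sketch).** An $s$-bit sketch has at most $2^s$ states. Its state after step $i$ is an arbitrary measurable function of $i$, the previous state, $(x_i,y_i)$, and a free random string independent of the data. Its output is a function of the final state and that string. We set
$$a=\min\Big\{m_xm_y,\ \frac{2s}{\log_2(n/m)}\Big\}.$$

The following algorithm is the incremental truncated SVD [Bra06], used for PLS in [ACLS12].

> **Algorithm 1 (Hard thresholding).**
> 1. $B\leftarrow0$.
> 2. For $i=1,\dots,n$: $B\leftarrow[B+x_iy_i^\top]_\ell$.
> 3. Return $B$ and its top $k$ left and right singular vectors $U,V$.

Let $a_\ell=\ell(m-\ell)$. This is the dimension of the set of rank-$\ell$ matrices.

#### 2.2.1 Main Results

Throughout, $X$ and $Y$ have independent standard Gaussian entries, and $k\le\min(m_x,m_y)$ is fixed.

**Theorem 2 (Low Rank Product Approximation).** *Assume (A).*

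1. *Every $s$-bit sketch that outputs $U,V$ with $k$ orthonormal columns satisfies*
$$\mathcal E_k\le(1+o(1))\,kn\,(m+2\sqrt a).$$
2. *If $s\ge km\log_2n$, some deterministic $s$-bit sketch has $\mathcal E_k\ge(1-o(1))\,kn\,(m+2\sqrt a)$.*

**Theorem 3 (Hard and Soft Thresholding).**

1. *For $k\le\ell\le\min(m_x,m_y)$, Algorithm 1 satisfies $\mathbb E[M\mid B]=B$. Under (A), it has*
$$\mathcal E_k\ge(1-o(1))\,kn\,(m+2\sqrt{a_\ell}).$$
2. *Fix $m_x,m_y$ and an even $\ell$ with $2k<\ell\le\min(m_x,m_y)$. As $n\to\infty$, co-occurring directions has $\mathcal E_k=(1+o(1))\,k^2n$.*

**Theorem 4 (AMM).** *Let $m_x=m_y=d\to\infty$ and $\log n/\log d\to\infty$. The infimum of $\mathbb E\|M-C\|$ over $s$-bit sketches, whose output $C$ may have any rank, is*
$$\Big(2\sqrt{1-a/d^2}+o(1)\Big)\sqrt{nd}.$$

#### 2.2.2 Discussion of Main Results

Subspaces chosen before seeing the data capture exactly $k^2n$. By Theorem 3, co-occurring directions eventually does no better. Changing its shrinkage operator gains a factor $(m+2\sqrt{a_\ell})/k$. By Theorem 2, no sketch with the corresponding number of bits gains more.

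The offline optimum is $(1+o(1))kn(m+2\sqrt{m_xm_y})$, so memory affects only the cross term. For $m_x=m_y=d$, every budget between $2kd\log_2n$ and $o(d^2\log n)$ bits captures one half of the optimum. For PLS this is a ratio of $1/\sqrt2$. Any larger constant requires $\Omega(d^2\log n)$ bits, although a nearly optimal pair of directions can be written down in $O(d)$ bits.

Two facts produce the lower bound. First, a sketch must spend $\frac12\log_2(n/m)$ bits for each direction in matrix space that it tracks. Second, the moments of a matrix random walk evolve through just two parameters, $m_x+m_y$ and $m_xm_y$. The memory constraint replaces the second by $a$.

Our model is the noise term of the experiments in [MMG17]. We do not treat decaying spectra or planted correlations. Hard thresholding does not inherit the worst-case guarantee (1); see [GDP14]. Running the two sketches side by side gives both guarantees.

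#### 2.2.3 Running Time and Space

Algorithm 1 stores $B$ in factored form in $O(\ell m)$ words. With the QR and SVD steps of [MMG17], each column costs $O(m\ell^2)$ operations. Section 3.4 implements a slightly noisy version in $(\frac12+o(1))\,a_\ell\log_2(n/\ell)$ bits. That encoding establishes the constant in Theorem 2, and it is not computationally efficient.

## 3 Proofs

We pass to subsequences on which $a/m^2$ and $a_\ell/m^2$ converge. In lower bounds we fix the random string, so sketches are deterministic.

The *normalized product* of $b\ge m$ pairs is $G=b^{-1/2}\sum_ix_iy_i^\top$. Its law is symmetric, with covariance $I$. Given the $y_i$, it is distributed as $\Gamma(b^{-1}\sum_iy_iy_i^\top)^{1/2}$. The standard tail bound for the norm of a Gaussian matrix gives
$$\mathbb P(\|G\|>9\sqrt m)\le2e^{-m/2},\qquad\mathbb E\|G\|^q=O_q(m^{q/2}). \tag{3}$$
Put $\tilde G=G\,\mathbf 1\{\|G\|\le9\sqrt m\}$. Its law is symmetric, its covariance is at most $I$, and $\|G-\tilde G\|_{L^2}=o(1)$.

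### 3.1 From Bits to Dimensions

The first lemma uses the information cost introduced for the coin problem in [BGW20].

**Lemma 1.** *Let $m\to\infty$ and $N/m\to\infty$. Suppose an $s$-bit sketch starts in any state, reads $N$ pairs with normalized product $W$, and ends in state $S$. Then*
$$\|\mathbb E[W\mid S]\|_{L^2}^2\le\min\Big\{m_xm_y,\frac{2s}{\log_2(N/m)}\Big\}+o(m^2).$$

*Proof.* The bound $m_xm_y$ is Jensen's inequality. Let $b=\lceil m\ln(N/m)\rceil$ and $K=\lfloor N/b\rfloor$. Split the last $Kb$ pairs into blocks with normalized products $G_1,\dots,G_K$. Then $\|W-K^{-1/2}\sum_j\tilde G_j\|_{L^2}=o(m)$. It suffices to prove
$$\beta:=\frac1K\Big\|\mathbb E\Big[\sum_j\tilde G_j\,\Big|\,S\Big]\Big\|_{L^2}^2\le\frac{(2+o(1))s}{\log_2(N/m)}.$$

Let $\mathcal F_j$ be all data through block $j$, and let $S_j$ be the state at that time. Set $S_t=S$ for $t>K$. For $j\le\min(t,K)$ define
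$$h_{j,t}=\mathbb E[\tilde G_j\mid\mathcal F_{j-1},S_t],\qquad I_{j,t}=I(S_t;\text{block }j\mid\mathcal F_{j-1}),$$
with information in nats. The chain rule gives $\sum_jI_{j,t}\le s\ln2$ for each $t$.

Put $\eta=81m/b=o(1)$. For $\|A\|\le9\sqrt m$,
$$\mathbb Ee^{\langle A,\tilde G\rangle}=\mathbb E\cosh\langle A,\tilde G\rangle\le\mathbb E\cosh\langle A,G\rangle=\det(I-A^\top A/b)^{-b/2}\le e^{\|A\|_F^2/(2-2\eta)}.$$
Apply the variational formula for relative entropy to the law of block $j$ given $(\mathcal F_{j-1},S_t)$, with $A=(1-\eta)h_{j,t}$. This yields
$$I_{j,t}\ge\tfrac{1-\eta}2\|h_{j,t}\|_{L^2}^2. \tag{4}$$

Fix a lag $r\ge1$ and write $h_j=h_{j,j+r-1}$. The final state is a function of $S_{j+r-1}$ and later, independent data. Hence $\mathbb E[\tilde G_j\mid S]=\mathbb E[h_j\mid S]$. Moreover, $\mathbb E[h_j\mid\mathcal F_{j-1}]=0$, and $h_j$ is determined before block $j+r$ starts. So the $h_j$ with $j$ in one residue class modulo $r$ are orthogonal in $L^2$. Cauchy–Schwarz over the $r$ classes, followed by (4), gives
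$$K\beta\le\Big\|\sum_jh_j\Big\|_{L^2}^2\le r\sum_j\|h_j\|_{L^2}^2\le\frac{2r}{1-\eta}\sum_jI_{j,j+r-1}.$$
Divide by $r$ and sum over $r\le L=\lceil K/\ln K\rceil$. Each pair $(j,t)$ occurs at most once, and $t<K+L$. Therefore
$$K\beta\ln L\le\frac2{1-\eta}(K+L)\,s\ln2 .$$
Since $L=o(K)$ and $\ln L\sim\ln(N/m)$, the claim follows. ∎

**Epochs.** Both lower bounds use the following decomposition. Choose $T$ so that $N=\lfloor n/T\rfloor$ satisfies $\log(N/m)\sim\log(n/m)$. Split the last $TN$ pairs into epochs with normalized products $W_1,\dots,W_T$. Since $Tm/n\to0$, the matrix $\tilde M=T^{-1/2}\sum_t\tilde W_t$ satisfies
$$\|M/\sqrt n-\tilde M\|_{L^2}=o(\sqrt m). \tag{5}$$

Now let $\mathcal S=(S_0,\dots,S_T)$ be the states at the epoch boundaries. The inputs that produce a given value of $\mathcal S$ form a product set. Given $\mathcal S$, the epochs are therefore independent, and the law of epoch $t$ depends only on $(S_{t-1},S_t)$.

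Put $H_t=\mathbb E[\tilde W_t\mid\mathcal S]$, and let $\mathbb E_{t-1}$ denote expectation given $S_0,\dots,S_{t-1}$. The $H_t$ are martingale differences. Jensen's inequality and Lemma 1 give, for every $A$,
$$\|H_t\|\le9\sqrt m,\qquad\mathbb E_{t-1}\langle A,H_t\rangle^2\le\|A\|_F^2,\qquad\mathbb E_{t-1}\|H_t\|_F^2\le a+o(m^2). \tag{6}$$

### 3.2 From Dimensions to Singular Values

Let $\mu_p(Z)=\frac1m\operatorname{Tr}(ZZ^\top)^p$, and let $q_p(Z,D)$ be the part of $\mu_p(Z+D)$ that is quadratic in $D$. Since $\mu_p$ is convex, $q_p(Z,\cdot)$ is positive semidefinite. If $D$ is centered with covariance $I/m$ and $p\ge2$, then
$$\mathbb E\,q_p(Z,D)=p\Big[\Big(1+\frac{p-1}m\Big)\mu_{p-1}+\sum_{i=1}^{p-2}\mu_i\mu_{p-1-i}\Big](Z). \tag{7}$$

To check (7), take the divergence of $\nabla\operatorname{Tr}(ZZ^\top)^p=2p(ZZ^\top)^{p-1}Z$. Apart from the factor $2p$, the $p$ copies of $Z$ contribute $\operatorname{Tr}(ZZ^\top)^i\operatorname{Tr}(Z^\top Z)^{p-1-i}$ for $0\le i<p$. The two end terms carry the factors $m_x$ and $m_y$. Each of the $p-1$ copies of $Z^\top$ contributes $\operatorname{Tr}(ZZ^\top)^{p-1}$. Dividing by $2m^2$ gives (7).

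For $\alpha\in(0,1]$ define
$$c_1=\alpha,\qquad c_p=c_{p-1}+\sum_{i=1}^{p-2}c_ic_{p-1-i}.$$
The series $F=\sum_pc_pz^p$ solves $F=z(\alpha+F+F^2)$. Its radius of convergence is the smallest positive zero of $(1-z)^2-4\alpha z^2$. Thus
$$c_p\ge\alpha,\qquad\limsup_{p\to\infty}c_p^{1/p}=1+2\sqrt\alpha. \tag{8}$$

**Lemma 2.** *Let $P=\lceil\ln^2m\rceil$ and $T=P^8$. Suppose martingale differences $H_1,\dots,H_T$ satisfy (6), and fix $\alpha\le1$ with $\alpha>\lim a/m^2$. Then*
$$\Big\|(mT)^{-1/2}\sum_tH_t\Big\|^2\le1+2\sqrt\alpha+o_P(1).$$

*Proof.* Put $D_t=H_t/\sqrt{mT}$ and $Z_t=D_1+\dots+D_t$. Fix $\epsilon\in(0,1)$ and define
$$\tau_t=\epsilon+(1+\epsilon)t/T,\qquad e_p(t)=c_p\tau_t^p.$$
Let $\nu$ be the first $t$ at which $\mu_p(Z_t)>e_p(t)$ for some $p\le P$. Constants below may depend on $\alpha$ and $\epsilon$.

Suppose $t<\nu$ and $p\le P$. Note that $e_p(t)^{1/p}\ge\alpha\epsilon$ and $\mu_p(D_{t+1})^{1/2p}\le9/\sqrt T$. By Hölder's inequality for Schatten norms, the terms of degree $r$ in $D_{t+1}$ in $\mu_p(Z_t+D_{t+1})$ have total size at most
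$$\binom{2p}r\,e_p(t)^{1-r/2p}\,(9/\sqrt T)^r\le e_p(t)\rho^r,\qquad\rho=\frac{18P}{\sqrt{\alpha\epsilon T}}=O(P^{-3}).$$
The linear term has conditional mean zero and conditional variance at most
$$\frac{4p^2}{m^3T}\operatorname{Tr}(Z_tZ_t^\top)^{2p-1}\le\frac{4p^2}{m^3T}\,(me_p(t))^{2-1/p}=O\Big(\frac{P^2}{mT}\Big)e_p(t)^2.$$

The quadratic term has conditional mean at most $(1+P/m)\,pc_p\tau_t^{p-1}/T$. For $p=1$ this is the last bound in (6). For $p\ge2$ it follows from (7), because $q_p$ is positive semidefinite and $D_{t+1}$ has conditional covariance at most $I/(mT)$.

Since $T\rho^3\to0$, for large $m$ the conditional drift of $\mu_p$ is at most
$$(1+o(1))\,pc_p\tau_t^{p-1}/T\le(1-\epsilon/3)\,\big(e_p(t+1)-e_p(t)\big),$$
uniformly in $p\le P$. Let $R_p$ be the martingale part of $\mu_p(Z_{t\wedge\nu})$. For $t\le\nu$ we obtain
$$\mu_p(Z_t)\le(1-\epsilon/3)\,e_p(t)+R_p(t).$$

The martingale $R_p'(t)=\sum_{i\le t}(R_p(i)-R_p(i-1))/e_p(i)$ has total variance $O(P^2/m+T\rho^4)$. Summation by parts gives $|R_p(t)|\le2e_p(t)\max_i|R_p'(i)|$. So $\nu\le T$ forces $\max_i|R'_p(i)|\ge\epsilon/6$ for some $p\le P$. By Kolmogorov's inequality,
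$$\mathbb P(\nu\le T)=O(P^3/m+P^{-3})=o(1).$$
If $\nu>T$, then $\|Z_T\|^2\le(mc_P)^{1/P}(1+2\epsilon)$. Now use $m^{1/P}\to1$ and (8), and let $\epsilon\to0$. ∎

**Proof of Theorem 2, part 1.** Use epochs with $T$ as in Lemma 2. The output is a function of $\mathcal S$, so conditional independence gives
$$\mathbb E\|U^\top\tilde MV\|_F^2\le k\,\mathbb E\big\|\mathbb E[\tilde M\mid\mathcal S]\big\|^2+\frac{k^2}T\,\mathbb E\sup_{\|u\|=\|v\|=1}\sum_t(u^\top\tilde W_tv)^2. \tag{9}$$

By (3), (5) and Jensen's inequality, $\|\mathbb E[\tilde M\mid\mathcal S]\|^2/m$ is uniformly integrable. Lemma 2, with $\alpha$ decreasing to $\lim a/m^2$, bounds the first term by $(1+o(1))k(m+2\sqrt a)$.

The supremum in (9) is at most $81mT$, and also at most $\sup_{\|w\|=1}\|\sum_tw_tW_t\|^2$. Given $Y$, the matrix $\sum_tw_tW_t$ is distributed as $\Gamma(\sum_tw_t^2C_t)^{1/2}$, where $C_t$ is the average of $y_iy_i^\top$ over epoch $t$. Take a union bound over the $C_t$ and over a $\frac12$-net of at most $5^T$ vectors $w$. The supremum is then at most $(18\sqrt m)^2$, except with probability $(T+5^T)e^{-m/2}$. So the second term in (9) is $O(m/T)=o(m)$, and (5) completes the proof. ∎

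### 3.3 Hard Thresholding

We analyze a slightly more general process. Given $\theta\in[0,1]$, insert a *noise step*
$$B\leftarrow[B+\theta\sqrt\ell\,\Gamma]_\ell$$
after every $\ell$-th pair. Let $\Xi$ be the sum of the added noise matrices. Let $B_i$ be the sketch after pair $i$ and any noise step that follows it. Ties between nonzero singular values have probability zero.

**Lemma 3.** *At every step, the conditional expectation of the sum of all increments so far, given the current sketch, equals that sketch. In particular, $\mathbb E[M+\Xi\mid B_n]=B_n$.*

*Proof.* Let $B$ be the sketch after some step, and let $R$ be the part discarded in that step. Then $B^\top R=0$, and $(OB,OR)$ has the law of $(B,R)$ for every orthogonal $O$.

Take $O$ Haar distributed and independent of the process. Let $O'$ fix the column space of $B$ and negate its orthogonal complement. Given $(B,R)$, the matrices $O$ and $OO'$ have the same law. Hence $(B,R)$ and $(B,-R)$ have the same law, and $\mathbb E[R\mid B]=0$.

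Every later sketch is a function of $B$ and independent increments, so $R$ also has mean zero given that sketch. Summing over the steps proves the claim. ∎

By Lemma 3, (3) and Jensen's inequality, at all times
$$\mathbb E\|B\|^q=O_q((nm)^{q/2}). \tag{10}$$

**Lemma 4.** *Let $B$ be fixed, of rank at most $\ell$, and let $\sigma=\sigma_{\ell+1}(B+xy^\top)$ for independent standard Gaussian $x,y$. Then $\sigma\le\|x\|\|y\|$ and*
$$\mathbb E\sigma^2\le(m_x-\ell)(m_y-\ell)=m_xm_y-a_\ell .$$

*Proof.* The first claim is Weyl's inequality. We may assume that $\operatorname{rank}B=\ell<\min(m_x,m_y)$, since otherwise $\sigma=0$. Write $B=U\Sigma V^\top$, and decompose $x=Ux'+x''$ and $y=Vy'+y''$ orthogonally. Then $\sigma$ is the least singular value of
$$\begin{pmatrix}\Sigma+x'y'^\top&\|y''\|\,x'\\ \|x''\|\,y'^\top&\|x''\|\|y''\|\end{pmatrix}.$$
With $w=\Sigma^{-1}x'$, this matrix maps $(-\|y''\|w,\ 1+w^\top y')$ to $(0,\ \|x''\|\|y''\|)$. Therefore
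$$\sigma^2\le\frac{\|x''\|^2\|y''\|^2}{(1+w^\top y')^2+\|w\|^2\|y''\|^2}.$$

Let $r=m_y-\ell\ge1$, and use the identity $\mathbb E[\chi_r^2f(\chi_r^2)]=r\,\mathbb Ef(\chi^2_{r+2})$. Given $x$, the right side has mean
$$r\|x''\|^2\;\mathbb E\big\|e_1+\|w\|g\big\|^{-2},\qquad g\sim N(0,I_{r+3}).$$
The function $\|z\|^{-2}$ is superharmonic in dimension at least four, so the last expectation is at most $1$. Averaging over $x$ finishes the proof. ∎

**Lemma 5.** *Under (A), $\ \mathbb E\sum_{j\le k}\sigma_j(B_n)^2\ge(1-o(1))\,kn(m+2\sqrt{a_\ell})$.*

*Proof.* Let $\Pi$ project on the column space of $B$. For a noise increment $E$, convexity gives
$$\mu_p([B+E]_\ell)\ge\mu_p(B+\Pi E)\ge\mu_p(B)+\langle\nabla\mu_p(B),E\rangle. \tag{11}$$

*The first moment.* A data step changes $\|B\|_F^2$ by $2x^\top By+\xi$, where $\xi=\|x\|^2\|y\|^2-\sigma^2$. By Lemma 4, $\xi\ge0$ and $\mathbb E[\xi\mid B]\ge a_\ell$. Together with (11), this shows that $\|B\|_F^2$ is a submartingale.

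Put $\xi'=\xi a_\ell/\mathbb E[\xi\mid B]\le\xi$. It has conditional mean $a_\ell$. Splitting on the exponentially unlikely event $\|x\|^2\|y\|^2>m^2$ gives $\mathbb E[\xi'^2\mid B]\le m^2a_\ell+o(1)$. So $\sum(\xi'-a_\ell)$ has variance $O(nm^2a_\ell)$.

By (10), the linear terms from both kinds of step form a martingale of variance $O(n^2\ell m)$. Since $a_\ell\ge\ell m/2$, both variances are $o(n^2a_\ell^2)$. Kolmogorov's inequality gives, uniformly in $i\le n$,
$$\|B_i\|_F^2\ge ia_\ell-o_P(1)\,na_\ell. \tag{12}$$
If $\ell=o(m)$ we are done, because $\sum_{j\le k}\sigma_j(B_n)^2\ge\frac k\ell\|B_n\|_F^2$.

*Higher moments.* Suppose $a_\ell/m^2\to\alpha>0$, and put $Z_i=B_i/\sqrt{nm}$. We claim that for each fixed $p$, uniformly in $i\le n$,
$$\mu_p(Z_i)\ge c_p(i/n)^p-o_P(1). \tag{13}$$
The case $p=1$ is (12), so let $p\ge2$.

A data step adds $h=xy^\top/\sqrt{nm}$. This matrix has covariance $I/(nm)$, and $\mathbb E\|h\|^q=O_q((m/n)^{q/2})$. Since $h$ has rank one, the terms of degree $r\ge1$ in $\mu_p(Z+h)$ are $O((1+\|Z\|)^{2p}\|h\|^r/m)$. Truncation removes at most $\|h\|^{2p}/m$.

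Summing over the stream and using (10), we find:

- The truncation losses and the terms of degree at least three total $O(\sqrt{m/n})$ in $L^1$.
- The terms of degree one and two, once centered, form a martingale of variance $O(1/m)$.
- The linear terms in (11), after scaling, form a martingale of variance $O(1/m^2)$.

Identity (7) now gives
$$\mu_p(Z_i)\ge\frac pn\sum_{j<i}\Big[\mu_{p-1}+\sum_{r=1}^{p-2}\mu_r\mu_{p-1-r}\Big](Z_j)-o_P(1),$$
and (13) follows by induction on $p$.

Finally, $\sigma_k(Z_n)^{2p}\ge\mu_p(Z_n)-\frac km\|Z_n\|^{2p}\ge c_p-o_P(1)$ for every fixed $p$. By (8), $\sigma_k(Z_n)^2\ge1+2\sqrt\alpha-o_P(1)$. ∎

**Proof of Theorem 3, part 1.** By Lemma 3 and Jensen's inequality,
$$\mathbb E\|U^\top(M+\Xi)V\|_F^2\ge\mathbb E\|U^\top B_nV\|_F^2,$$
and Lemma 5 bounds the right side. Take $\theta=0$. Since $\mathbb E\|\Xi\|^2=O(\theta^2nm)$, the same bound on $\mathcal E_k$ holds whenever $\theta\to0$. ∎

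### 3.4 Counting the Bits

Noise steps can be realized with finite memory by rejection sampling, as in [HJMR10].

**Lemma 6.** *Let $\mathcal C$ be a subset of Euclidean space covered by $\mathcal N$ balls of radius $r$, and let $\lambda>0$. Using the free random string, any $c\in\mathcal C$ can be encoded in $\log_2\mathcal N+O(r^2/\lambda^2+\log n)$ bits so that the decoded vector is within total variation $2n^{-2}$ of $N(c,\lambda^2I)$.*

*Proof.* Let $f_c$ be the density of $N(c,\lambda^2I)$, and let $\bar f$ be the average of these densities over the centers of the balls. Put $\Lambda=\mathcal Nn^2e^{r^2/\lambda^2}$.

Compare $f_c$ with the density at the nearest center. Under $f_c$, this gives $\ln(f_c/\bar f)\le\ln\mathcal N+\kappa^2/2+\kappa g$, where $\kappa\le r/\lambda$ and $g\sim N(0,1)$. Since $\mathbb P(g>2\sqrt{\ln n})\le n^{-2}$, we get $\int\min(f_c,\Lambda\bar f)\ge1-n^{-2}$.

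The random string lists $\lceil4\Lambda\ln n\rceil$ independent samples from $\bar f$. Accept each with probability $\min(1,f_c/(\Lambda\bar f))$, and store the first accepted index. The probability that none is accepted is at most $n^{-2}$. An accepted sample has density proportional to $\min(f_c,\Lambda\bar f)$, which is within $n^{-2}$ of $f_c$ in total variation. ∎

**Proof of Theorem 2, part 2.** Set $\theta=1/\ln n$, and use fresh randomness for each call to Lemma 6.

*Pairs.* Encode each arriving pair as a point in the ball of radius $\sqrt m\ln n$ in $\mathbb R^m$, with $\lambda=\theta$ and $r=\theta\sqrt m$. This takes $O(m\log\log n+\log n)$ bits.

*The sketch.* After every $\ell$ pairs, decode the stored matrix (initially zero) and truncate it to rank $\ell$. Apply the $\ell$ data steps with the decoded pairs divided by $\sqrt{1+\theta^2}$. Encode the result and erase the old codes. At the end of the stream, process any remaining pairs in the same way.

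For this encoding, $\mathcal C$ is the set of matrices with rank at most $\ell$ and Frobenius norm at most $R=\sqrt{n\ell m}\,\ln n$. We take $\lambda=\theta\sqrt\ell$ and $r=\lambda\sqrt{\ell m}$.

The rank-$\ell$ orthogonal projections of $\mathbb R^{m_x}$ have an $\epsilon$-net in spectral norm of size $(C/\epsilon)^{\ell(m_x-\ell)}$, with $C$ absolute [Sza82]. Approximate the column space from this net, and then the $\ell m_y$ remaining coordinates from a net of a ball. This gives $\mathcal N\le(C'R/r)^{a_\ell}$. Since $R/r=\sqrt{n/\ell}\,\ln^2n$, the total memory is
$$\tfrac12a_\ell\log_2(n/\ell)+O(\ell m\log\log n+\ell\log n)=(\tfrac12+o(1))\,a_\ell\log_2(n/\ell). \tag{14}$$

*Accuracy.* Consider the ideal process in which every decoding error is exactly Gaussian. It is the process of Section 3.3, run on standard Gaussian matrices $X',Y'$ with $\mathbb E[M\mid X',Y']=X'Y'^\top/(1+\theta^2)$. By Jensen's inequality and the preceding proof, it has $\mathcal E_k\ge(1-o(1))kn(m+2\sqrt{a_\ell})$.

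With probability $1-o(1)$, every object that the ideal process encodes lies in its set $\mathcal C$. For the pairs this is a Gaussian tail bound. For the matrices it is Doob's inequality for the submartingale $\|B\|_F^2$, together with (10). So the real and ideal processes can be coupled on the same data to agree with probability $1-o(1)$. By (3), their energies differ by $o(nm)$. Some fixed value of the random string does at least as well as the average.

*Choice of $\ell$.* If $a/m^2\to0$, take $\ell=k$. Otherwise fix $\epsilon>0$ and take the largest $\ell\le\min(m_x,m_y)$ with $a_\ell\le(1-\epsilon)a$. Then $\ell=\Theta(m)$ and $a_\ell\ge(1-\epsilon)a-m$. In both cases (14) is eventually at most $s$. Let $\epsilon\to0$. ∎

### 3.5 Soft Thresholding

**Proof of Theorem 3, part 2.** Constants may now depend on $m_x,m_y,\ell$. Let $B_t$ be the sketched product after the $t$-th shrinkage. Almost surely it has rank $\ell/2-1$, so the number $K$ of shrinkages is deterministic. Let $G$ be the sum of the next $\ell/2+1$ outer products, and let $\delta=\sigma_{\ell/2}(B_t+G)$. Let $\Pi_t$ and $\Pi_t'$ project on the column and row spaces of $B_t$.

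*The sketch stays bounded.* We have $\sigma_{\ell/2}((I-\Pi_t)G)\le\delta\le\|G\|$, so $\mathbb E[\delta\mid B_t]\ge\kappa$ for a constant $\kappa>0$. Soft thresholding gives $\|B_{t+1}\|_F\le\|B_t+G\|_F-\delta$. Hence
$$\mathbb E\big[\|B_{t+1}\|_F\mid B_t\big]\le\|B_t\|_F+\frac{\ell m_xm_y}{2\|B_t\|_F}-\kappa .$$
The increments of $\|B_t\|_F$ are at most $(1+\sqrt\ell)\|G\|_F$ in absolute value. A nonnegative process started at zero has bounded mean if its increments have a uniformly bounded conditional exponential moment and its drift is uniformly negative above a fixed level [Haj82]. Thus $\sup_t\mathbb E\|B_t\|_F<\infty$.

*A bounded sketch forgets.* Let $\Phi$ be the traceless operator
$$A\mapsto UU^\top AVV^\top-\frac{k^2}{m_xm_y}A .$$
Then $\mathcal E_k=k^2n+\mathbb E\langle M,\Phi M\rangle$. The group $\mathbb G=O(m_x)\times O(m_y)$ acts isometrically on traceless operators by conjugation, and it fixes only zero.

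Let $\mathbb G_t$ be the subgroup that fixes the column and row spaces of $B_t$ pointwise. Let $\mathcal P_t$ be the orthogonal projection on the traceless operators fixed by $\mathbb G_t$. The law of future data is invariant under $\mathbb G_t$, so $\phi_t=\mathbb E[\Phi\mid B_t]$ satisfies $\phi_t=\mathcal P_t\phi_t$. By the Markov property,
$$\phi_t=\mathbb E[\mathcal P_t\mathcal P_{t+1}\cdots\mathcal P_K\Phi\mid B_t]. \tag{15}$$

Suppose $\|B_t\|\le R$. With probability at least some $p_R>0$, we have $\|\Pi_tG\|\le1$, $\|G\Pi_t'\|\le1$ and $\sigma_{\ell/2}(G)\ge3R+2$. On this event $\delta\ge2R+2$, and therefore
$$\|\Pi_t\Pi_{t+1}\|\le\|\Pi_t(B_t+G)\|/\delta\le\tfrac12 .$$
The same holds for the row spaces.

On this event the orthogonal complements of the two column spaces span $\mathbb R^{m_x}$. They also intersect nontrivially, since $\ell-2<m_x$. The same is true for rows, so $\mathbb G_t$ and $\mathbb G_{t+1}$ generate a dense subgroup of $\mathbb G$. Compactness gives $\|\mathcal P_t\mathcal P_{t+1}\|\le1-c$ for a constant $c>0$.

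Except with probability $O(1/R)$, at least half of the last $L$ rounds start with $\|B_t\|\le R$. Since $\|\mathcal P_t\cdots\mathcal P_K\|\le\prod_j\|\mathcal P_j\mathcal P_{j+1}\|$, equation (15) gives
$$\mathbb E\|\phi_{K-L}\|=O\big(1/R+(1-cp_R)^{L/2}\big).$$
Given $\epsilon>0$, choose $R$ and then $L$ to make this at most $\epsilon$, uniformly in $n$.

Let $M'$ be the product of the data read up to shrinkage $K-L$. Since $\phi_{K-L}$ is bounded, Cauchy–Schwarz yields
$$\mathbb E\langle M,\Phi M\rangle=\mathbb E\langle M',\phi_{K-L}M'\rangle+O_L(\sqrt n)=O(\sqrt\epsilon\,n)+o(n).$$
Let $\epsilon\to0$. ∎

### 3.6 Spectral Error

We use two tools.

The first is Lindeberg's replacement argument. Let $\zeta_1,\dots,\zeta_T$ be independent centered $d\times d$ matrices with $\mathbb E\|\zeta_t\|_F^3=O(d^3)$, where $T\ge d^{10}$. Let $g$ be centered Gaussian with the covariance of $T^{-1/2}\sum_t\zeta_t$. Uniformly in $A$,
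$$\mathbb E\Big\|A+T^{-1/2}\sum_t\zeta_t\Big\|=\mathbb E\|A+g\|+O(1). \tag{16}$$
Indeed, convolving the norm with $N(0,d^{-2}I)$ changes it by at most $1$ and makes its third directional derivatives $O(d^2)$. Replacing the summands one at a time then costs $O(d^5/\sqrt T)$.

The second is [BCSvH24, Theorem 1.1] combined with Lehner's formula [Leh99]. For a centered symmetric $D\times D$ matrix $F$ with jointly Gaussian entries,
$$\Big|\mathbb E\lambda_{\max}(F)-\inf_{Q\succ0}\lambda_{\max}\big(Q^{-1}+\mathbb E[FQF]\big)\Big|\le C\big(\|\operatorname{Cov}F\|\,\|\mathbb EF^2\|\big)^{1/4}(\log D)^{3/4}. \tag{17}$$
We apply it to $F=\left(\begin{smallmatrix}0&g\\g^\top&0\end{smallmatrix}\right)$ with $\operatorname{Cov}g\preceq2I$. Then $\lambda_{\max}(F)=\|g\|$, and the error in (17) is $o(\sqrt d)$.

Suppose $Q^{-1}+\mathbb E[FQF]\preceq\lambda I$. Diagonalizing $Q$ shows that $\operatorname{Tr}(Q^{-1}FQF)\ge\operatorname{Tr}F^2$. Taking the trace against $Q^{-1}$ therefore gives
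$$2\,\mathbb E\|g\|_F^2\le\operatorname{Tr}(\lambda Q^{-1}-Q^{-2})\le d\lambda^2/2 .$$
Hence
$$\mathbb E\|g\|\ge2\sqrt{\mathbb E\|g\|_F^2/d}-o(\sqrt d). \tag{18}$$

**Proof of Theorem 4.** For the lower bound, use $T=d^{10}$ epochs. This is allowed because $\log n/\log d\to\infty$. Given $\mathcal S$, the matrices $\zeta_t=\tilde W_t-H_t$ are independent and centered, with $\|\zeta_t\|_F=O(d)$. Their conditional covariances $\Omega_t$ depend only on $(S_{t-1},S_t)$. The law of total variance and (6) give
$$\mathbb E_{t-1}\Omega_t\preceq I,\qquad\operatorname{Tr}\mathbb E_{t-1}\Omega_t\ge d^2-a-o(d^2).$$
The martingale differences $\Omega_t-\mathbb E_{t-1}\Omega_t$ have Frobenius norm $O(d^2)$, so their average has $L^2$ norm $O(d^{-3})$. Thus, with probability $1-o(1)$, the average $\Omega$ of the $\Omega_t$ satisfies $\Omega\preceq2I$ and $\operatorname{Tr}\Omega\ge d^2-a-o(d^2)$.

Condition on $\mathcal S$ and apply (16) with $A=T^{-1/2}\sum_tH_t-C/\sqrt n$. By symmetry of $g$, we have $\mathbb E\|A+g\|\ge\mathbb E\|g\|$. The lower bound follows from (18) and (5).

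For the upper bound, keep the entries of $M$ on $r=\lfloor(1-\epsilon)a/d\rfloor$ cyclic diagonals. After each update, round each entry without bias to an adjacent multiple of $1/d$. The total rounding error has $L^2$ norm at most $\sqrt n$.

By Kolmogorov's inequality, all counters stay within $\pm d^3\sqrt n$ with probability $1-o(1)$; on overflow, output zero. Each counter takes $\frac12\log_2n+O(\log d)$ bits, so the total is at most $s$.

The omitted entries have $d-r$ positions in each row and column. Apply (16) with $T=n$, and then (17) with $Q=I/\sqrt{d-r}$. The expected error is at most $(2\sqrt{d-r}+o(\sqrt d))\sqrt n$. Let $\epsilon\to0$. ∎

## 4 Previous Work on Memory and Matrix Products

**Worst-case lower bounds.** The bound of [LCXY21] counts possible outputs of a correlation sketch. Communication arguments give lower bounds for Frobenius-norm AMM [CW09], low rank approximation [CW09, Woo14] and streaming PCA [PX24]. These use specially constructed streams and do not determine leading constants. To our knowledge, no exact memory–accuracy curve was known for matrix products, and the $1/\sqrt2$ threshold for i.i.d. data is new.

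**The coin problem.** Computing the majority of $n$ random bits with high constant probability takes $\Omega(\log n)$ bits of memory [BGW20]. Multi-pass and direct-sum versions appear in [BGL+24]. We take from these works the sum of conditional informations and its comparison with variance reduction. The residue-class argument in Lemma 1 gives the sharp constant at every level of accuracy.

**Planted correlations.** Memory lower bounds for detecting a population correlation appear in [DS18]. Our model has no population correlation, and the target is the empirical product.

**Incremental SVD.** Algorithm 1 is known [Bra06, ACLS12]. For covariance sketching, its good practical behavior and bad worst case are discussed in [GDP14]. Our contribution is its analysis on noise and the proof that nothing does better there.

**Random matrices.** Identity (7) is the moment equation of the Wishart process [Bru91], and the stopping argument in Lemma 2 follows the differential equation method [Wor95]. Lemma 2 allows the covariance of each increment to be chosen adaptively under a trace budget. This is the source of the term $2\sqrt a$.

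## 5 The Trade-off in Numbers

Let $m_x=m_y=d$, and let $f=a/d^2$ be the memory as a fraction of $\frac12d^2\log_2(n/m)$ bits. The table evaluates the limits in Theorems 2 and 4. It does not report simulations.

| Memory fraction $f$ | $\to0$ | 0.01 | 0.25 | 0.64 | 1 |
|---|---|---|---|---|---|
| Share of offline energy, $(1+\sqrt f)/2$ | 0.50 | 0.55 | 0.75 | 0.90 | 1 |
| Relative spectral error, $\sqrt{1-f}$ | 1 | 0.995 | 0.866 | 0.60 | 0 |

## 6 Conclusion

On Gaussian noise, the low rank approximation of co-occurring directions can be improved by a factor of order $m/k$ in captured energy. Changing the shrinkage operator achieves this, and no one-pass algorithm with the same memory does asymptotically better.

Two questions remain. The first is the exact curve for views with general covariances, including the decaying spectra used in [MMG17]. The second is whether a single shrinkage rule can attain Theorem 2 while keeping the worst-case bound (1).
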